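# A Short Proof and a Correction of the Large-Sample Guarantee for the SIGIBE Initialization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the spectral initialization of Marques, Mateos and Eldar for recovering nonzero vectors $\mathbf h$ and $\mathbf x$ from bilinear measurements, when the measurement vectors are jointly Gaussian with known nonsingular covariance. Their main result asserts that the output has balanced norms and outer product $\mathbf h\mathbf x^T$ in the large-sample limit. We give a short analysis based on a sign symmetry, which replaces their four cases with a single evaluation. It also shows that the assertion is false as printed. The norm claim holds exactly when the two factors of a measurement have correlation at most $1/2$ in magnitude. The product claim holds if, in addition, $\mathbf h$ and $\mathbf x$ have nonzero first entries, and this condition cannot be dropped. After a one-line change to the algorithm, the same proof gives both claims without either condition.**

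***Index Terms*—Bilinear equations, spectral initialization, power method, correlated data.**

## I. Introduction

Consider two unknown vectors $\mathbf h\in\mathbb R^L$ and $\mathbf x\in\mathbb R^P$, observed through the products

$$y_m=(\mathbf a_m^T\mathbf h)(\mathbf b_m^T\mathbf x),\qquad m=1,\dots,M, \tag{1}$$

where $\mathbf a_m$ and $\mathbf b_m$ are known Gaussian vectors that may be correlated with each other. The SIGIBE method of Marques, Mateos and Eldar [1] runs gradient descent from a spectral estimate $\{\mathbf h_0,\mathbf x_0\}$. The main result of that paper, its Lemma 1, states that as $M\to\infty$,

$$\text{(P1)}\quad \|\mathbf h_0\|=\|\mathbf x_0\|\to\sqrt{\|\mathbf h\|\|\mathbf x\|},\qquad\qquad \text{(P2)}\quad \mathbf h_0\mathbf x_0^T\to\mathbf h\mathbf x^T .$$

**Relation to prior work.** Spectral initializations of this kind are familiar from phase retrieval [2], [3], and are used for bilinear regression in [4]. The moment identity behind them also underlies principal Hessian directions [5] and interaction estimation in quadratic regression [6]. In mixed linear regression, [7] works in the plane spanned by two unknown vectors, as we do below. Our treatment of the power method is the textbook expansion in eigenvectors [8].

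The closest work is [1] itself, and we know of no other proof of its lemma. The expected data matrix and its eigenvectors come from that paper, and we rederive them here. The proof in [1] takes the power method to have reached one of four signed eigenvectors. It follows each through the scaling step, and then returns to all four for the sign step.

**Contributions.** We observe that the norms and the outer product of the output do not change when either block of the power iterate changes sign. No cases need to be followed, and the limit is obtained by evaluating one formula at one point. The blocks converge up to sign even when the iterate itself does not converge. This covers a tie between eigenvalues that the proof in [1] omits.

Under the assumptions of Section II, we obtain the following.

- For the algorithm as printed, (P1) holds if and only if $|\rho|\le 1/2$, where $\rho$ is the correlation coefficient of the two factors in (1). If also $[\mathbf h]_1[\mathbf x]_1\ne0$, then (P2) holds.
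- Neither condition can be removed (Section III-B), so the lemma cannot be proved verbatim.
- With an amended scaling step, (P1) and (P2) hold without either condition.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $[\cdot]_i$ and $[\cdot]_{i,j}$ select entries, and $(\mathbf p;\mathbf q)$ is the column vector with $\mathbf p$ stacked on $\mathbf q$.

## II. Problem Formulation and Algorithm

### A. Measurement model

As in [1, Sec. III], the vectors $\boldsymbol\gamma_m:=(\mathbf a_m;\mathbf b_m)$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf S)$, where

$$\mathbf S=\begin{bmatrix}\mathbf I_L&\mathbf C\\ \mathbf C^T&\mathbf I_P\end{bmatrix}$$

is known. The unknowns and their dimensions are fixed. We assume that $\mathbf S$ is invertible and that $\mathbf h,\mathbf x\ne\mathbf 0$, since otherwise the algorithm is undefined. Put

$$r:=\|\mathbf h\|\|\mathbf x\|,\qquad \mathbf u:=\frac{\mathbf h}{\|\mathbf h\|},\qquad \mathbf v:=\frac{\mathbf x}{\|\mathbf x\|},\qquad \rho:=\mathbf u^T\mathbf C\mathbf v .$$

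### B. Spectral initialization

The data matrix is

$$\tilde{\mathbf Y}:=\mathbf S^{-1}\frac1M\sum_{m=1}^M y_m\boldsymbol\gamma_m\boldsymbol\gamma_m^T .$$

It is similar to a symmetric matrix, so its eigenvalues are real. Algorithm 2 of [1], with $k$ power iterations, reads as follows.

> **Original algorithm**
>
> **Step 1.** Draw $\mathbf z_0$ uniformly from the unit sphere, independently of the data. Set $\mathbf z^*=\tilde{\mathbf Y}^k\mathbf z_0/\|\tilde{\mathbf Y}^k\mathbf z_0\|$.
>
> **Step 2.** Let $\mathbf p$ and $\mathbf q$ be the first $L$ and last $P$ entries of $\mathbf z^*$, each scaled to unit norm. Set
> $$\lambda=\frac{\|\tilde{\mathbf Y}(\mathbf p;\mathbf q)\|+\|\tilde{\mathbf Y}(-\mathbf p;\mathbf q)\|}{2\sqrt2}.$$
>
> **Step 3.** Return $\mathbf x_0=\sqrt\lambda\,\mathbf q$. Return $\mathbf h_0=\sqrt\lambda\,\mathbf p$ if $[\tilde{\mathbf Y}]_{1,L+1}$ and $[\mathbf p]_1[\mathbf q]_1$ have the same sign, and $\mathbf h_0=-\sqrt\lambda\,\mathbf p$ otherwise.

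The **amended algorithm** computes the same $\mathbf p$ and $\mathbf q$. With $\mathbf B$ the upper right $L\times P$ block of $\tilde{\mathbf Y}$, it returns

$$\mathbf h_0=\operatorname{sgn}(s)\sqrt{|s|}\,\mathbf p,\qquad \mathbf x_0=\sqrt{|s|}\,\mathbf q,\qquad\text{where } s:=\mathbf p^T\mathbf B\mathbf q. \tag{2}$$

The proof in [1] takes $k$ large enough for Step 1 to return a dominant eigenvector. This can be read in two ways, and we treat both:

- **(A)** $M\to\infty$ with $k$ fixed, and then $k\to\infty$.
- **(B)** $M\to\infty$, with $\mathbf z^*$ an exact unit eigenvector of $\tilde{\mathbf Y}$ for an eigenvalue of largest magnitude.

## III. Limit of the Initialization for Correlated Data

Let $\mathbf e:=(\mathbf u;\mathbf 0)$ and $\mathbf f:=(\mathbf 0;\mathbf v)$, so that $y_m=r(\mathbf e^T\boldsymbol\gamma_m)(\mathbf f^T\boldsymbol\gamma_m)$. For centered jointly Gaussian variables, Isserlis' formula [9] states that

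$$\mathbb E[g_1g_2g_3g_4]=\mathbb E[g_1g_2]\,\mathbb E[g_3g_4]+\mathbb E[g_1g_3]\,\mathbb E[g_2g_4]+\mathbb E[g_1g_4]\,\mathbb E[g_2g_3].$$

Together with the strong law of large numbers, it gives, almost surely,

$$\tilde{\mathbf Y}\to\bar{\mathbf Y}:=r\left[\rho\mathbf I+(\mathbf e\mathbf f^T+\mathbf f\mathbf e^T)\mathbf S\right]. \tag{3}$$

The upper right block of $\bar{\mathbf Y}$ is $r\mathbf u\mathbf v^T=\mathbf h\mathbf x^T$. Since $\mathbf e^T\mathbf S\mathbf e=\mathbf f^T\mathbf S\mathbf f=1$ and $\mathbf e^T\mathbf S\mathbf f=\rho$, we also have

$$\bar{\mathbf Y}(\mathbf f\pm\mathbf e)=r(2\rho\pm1)(\mathbf f\pm\mathbf e),\qquad \bar{\mathbf Y}\mathbf w=r\rho\,\mathbf w\quad\text{if } \mathbf e^T\mathbf S\mathbf w=\mathbf f^T\mathbf S\mathbf w=0. \tag{4}$$

These eigenvectors span $\mathbb R^{L+P}$, because $\mathbf S$ is positive definite.

### A. Main result

**Theorem 1** *Assume the model of Section II-A, and let $\kappa:=\max\{1,2|\rho|\}$. The following hold almost surely, in both regimes (A) and (B).*

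*(i) The original algorithm satisfies $\|\mathbf h_0\|=\|\mathbf x_0\|\to\sqrt{\kappa\|\mathbf h\|\|\mathbf x\|}$. If $[\mathbf h]_1[\mathbf x]_1\ne0$, it also satisfies $\mathbf h_0\mathbf x_0^T\to\kappa\,\mathbf h\mathbf x^T$.*

*(ii) The amended algorithm satisfies (P1) and (P2).*

*Proof:* We first show that $\mathbf p\to\mathbf u$ and $\mathbf q\to\mathbf v$ up to signs.

In regime (A), expand $\mathbf z_0=\alpha(\mathbf f+\mathbf e)+\beta(\mathbf f-\mathbf e)+\mathbf w$ according to (4). With $\alpha_k:=\alpha(2\rho+1)^k$ and $\beta_k:=\beta(2\rho-1)^k$,

$$r^{-k}\tilde{\mathbf Y}^k\mathbf z_0\;\xrightarrow[M\to\infty]{}\;(\alpha_k-\beta_k)\,\mathbf e+(\alpha_k+\beta_k)\,\mathbf f+\rho^k\mathbf w. \tag{5}$$

The coefficients of $\mathbf e$ and $\mathbf f$ have magnitude at least $\big||\alpha_k|-|\beta_k|\big|$. Divided by $(1+2|\rho|)^k$, this bound tends to one of $|\alpha|$, $|\beta|$ and $\big||\alpha|-|\beta|\big|$, all of which are almost surely positive. The term $\rho^k\mathbf w$ is therefore negligible in each block of (5), which proves the claim.

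In regime (B), the spectral radius of $\tilde{\mathbf Y}$ tends to $r(1+2|\rho|)>r|\rho|$. By (4), every limit point of $\mathbf z^*$ is then a multiple of $\mathbf f+\mathbf e$ or $\mathbf f-\mathbf e$, and the claim follows again.

Now write the outputs as functions of $(\tilde{\mathbf Y},\mathbf p,\mathbf q)$:

$$\begin{aligned}
\text{original:}\quad&\|\mathbf h_0\|^2=\|\mathbf x_0\|^2=\lambda, &&\mathbf h_0\mathbf x_0^T=\lambda\operatorname{sgn}\!\big([\tilde{\mathbf Y}]_{1,L+1}[\mathbf p]_1[\mathbf q]_1\big)\,\mathbf p\mathbf q^T,\\
\text{amended:}\quad&\|\mathbf h_0\|^2=\|\mathbf x_0\|^2=|s|, &&\mathbf h_0\mathbf x_0^T=s\,\mathbf p\mathbf q^T.
\end{aligned}$$

The formula containing $\operatorname{sgn}$ is valid when its argument is nonzero. *All four expressions are unchanged if $\mathbf p$ or $\mathbf q$ is negated*; for $\lambda$, this just swaps its two summands. So their limits are their values at the single point $(\bar{\mathbf Y},\mathbf u,\mathbf v)$, provided they are continuous near it. At that point, (3) and (4) give

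$$\lambda=r\,\frac{|2\rho+1|+|2\rho-1|}{2}=\kappa r,\qquad s=r,\qquad [\bar{\mathbf Y}]_{1,L+1}[\mathbf u]_1[\mathbf v]_1=\frac{([\mathbf h]_1[\mathbf x]_1)^2}{r}.$$

The only possible discontinuity is in the factor $\operatorname{sgn}$, which equals $1$ near this point when $[\mathbf h]_1[\mathbf x]_1\neq0$. Since $r\mathbf u\mathbf v^T=\mathbf h\mathbf x^T$, both parts follow. ■

**Remark 1** The amendment adds no cost. It uses one product with the block $\mathbf B$ in place of two products with $\tilde{\mathbf Y}$.

### B. Special cases and counterexamples

This subsection shows why the lemma of [1] needs correcting. None of it is used in the proof above.

**Weak or no correlation.** If the spectral norm of $\mathbf C$ is at most $1/2$, then $\kappa=1$ for all $\mathbf h$ and $\mathbf x$. When $\rho=0$, as for $\mathbf C=\mathbf 0$, the dominant eigenvalues $\pm r$ tie in magnitude. The normalized vector in (5) then alternates between two points, neither of which is an eigenvector. Theorem 1 still applies.

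**Strong correlation.** Take $L=P=1$, $\mathbf h=\mathbf x=1$ and $\mathbf C=3/4$. Then

$$\bar{\mathbf Y}=\begin{bmatrix}3/2&1\\1&3/2\end{bmatrix},\qquad \lambda\to\frac{5/2+1/2}{2}=\frac32 ,$$

so the original algorithm violates both (P1) and (P2). The proof in [1] equates the norm of the image of a unit eigenvector with $-r(2\rho-1)$. That norm is $r|2\rho-1|$, and the two differ when $\rho>1/2$.

**Vanishing first entries.** Take $L=P=2$, $\mathbf h=\mathbf x=(0;1)$ and $\mathbf C=\mathbf I_2/4$, so that $r=\kappa=1$. Condition on $\mathbf z_0$. The entry $[\tilde{\mathbf Y}]_{1,3}$ is an average of i.i.d. centered variables with finite positive variance. By the central limit theorem, it takes each sign with probability tending to $1/2$.

In regime (A), $\bar{\mathbf Y}$ is invertible. For almost every $\mathbf z_0$ and each fixed $k$, the product $[\mathbf p]_1[\mathbf q]_1$ therefore has a nonzero limit, and the sign factor in the output is asymptotically a fair coin.

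In regime (B), orient $\mathbf z^*$ so that it tends to $(\mathbf f+\mathbf e)/\sqrt2$, and let $\mu\to3/2$ be its eigenvalue. For $j=1,3$, the eigenvector equation reads

$$(\mu-1/4)[\mathbf z^*]_j=[(\tilde{\mathbf Y}-\bar{\mathbf Y})\mathbf z^*]_j .$$

Hence $\sqrt M\,([\tilde{\mathbf Y}]_{1,3},[\mathbf z^*]_1,[\mathbf z^*]_3)$ tends in law to a centered Gaussian vector whose coordinates have positive variances. The product of these three coordinates is symmetrically distributed and almost surely nonzero, so the sign factor is again asymptotically fair.

In both regimes, $\mathbf h_0\mathbf x_0^T$ is asymptotically one of two opposite matrices, with probability $1/2$ each. At least one of them is at Frobenius distance at least $1$ from $\mathbf h\mathbf x^T$. Thus (P2) fails for the original algorithm.

**Full correlation.** If $\mathbf a_m=\mathbf b_m$, then $\mathbf S$ is singular and $\tilde{\mathbf Y}$ is undefined. No algorithm can satisfy (P2) for all signals in this case, because exchanging $\mathbf h$ and $\mathbf x$ preserves the data but transposes $\mathbf h\mathbf x^T$.

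## IV. Conclusions

For nonzero signals and nonsingular Gaussian measurement vectors, the limit of the SIGIBE initialization follows from one eigenvector expansion and a sign symmetry. The original algorithm has the properties claimed in [1] when $|\rho|\le1/2$ and $[\mathbf h]_1[\mathbf x]_1\ne0$, and it can fail if either condition is dropped. The scaling rule (2) removes both conditions. Like the lemma of [1], these results are asymptotic and concern only the initialization.

## References

[1] A. G. Marques, G. Mateos, and Y. C. Eldar, "SIGIBE: Solving random bilinear equations via gradient descent with spectral initialization," in *Proc. European Signal Process. Conf. (EUSIPCO)*, 2016.

[2] P. Netrapalli, P. Jain, and S. Sanghavi, "Phase retrieval using alternating minimization," in *Advances in Neural Information Processing Systems*, 2013.

[3] E. J. Candès, X. Li, and M. Soltanolkotabi, "Phase retrieval via Wirtinger flow: Theory and algorithms," *IEEE Trans. Inf. Theory*, vol. 61, no. 4, pp. 1985–2007, 2015.

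[4] S. Bahmani, "Estimation from nonlinear observations via convex programming with application to bilinear regression," *arXiv preprint arXiv:1806.07307*, 2018.

[5] K.-C. Li, "On principal Hessian directions for data visualization and dimension reduction: Another application of Stein's lemma," *J. Amer. Statist. Assoc.*, vol. 87, no. 420, pp. 1025–1039, 1992.

[6] C. Wang, B. Jiang, and L. Zhu, "Penalized interaction estimation for ultrahigh dimensional quadratic regression," *arXiv preprint arXiv:1901.07147*, 2019.

[7] X. Yi, C. Caramanis, and S. Sanghavi, "Alternating minimization for mixed linear regression," *arXiv preprint arXiv:1310.3745*, 2013.

[8] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 3rd ed., Johns Hopkins Univ. Press, Baltimore, MD, USA, 1996.

[9] L. Isserlis, "On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables," *Biometrika*, vol. 12, pp. 134–139, 1918.
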